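# The Sharp Accuracy of Incremental Gradient Algorithms with Constant Stepsize and One Random Order

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the incremental gradient method for an average of $K$ possibly nonconvex functions on $\mathbb R^n$, shuffled once and then processed cyclically with stepsize $\eta$. The component gradients are assumed to be $L$-Lipschitz and to lie within $\sigma$ of their mean. Suppose that $h=\eta L\le1/20$ and that the iterates stay within distance $R\sigma/L$ of the starting point, where $R\ge2$. We prove that, at any fixed confidence level, the long-run root mean square gradient is at most a constant times

$$\sigma\min\{1,hK\}\,\min\Big\{1,\ \sqrt h+\sqrt{n\log R/K}+hn\Big\}.$$

For $n\ge4$ this expression is attained, up to absolute constants, for all values of the parameters. Thus, for large $K$, a stepsize independent of $K$ gives any prescribed accuracy, however often the order is reused. If also $h\le n^{-2}$, the accuracy matches the dimension-free bound for independent sampling. The term $hn$ comes from limit cycles that exploit the repeated order. On bounded domains it can be removed, at the cost of logarithmic factors in the middle term, by reshuffling or by rounding the iterate once per pass.

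**Keywords:** incremental gradient methods, single shuffle, constant stepsize, approximate solutions, chaining, limit cycles

## 1. Introduction

Let $f_1,\dots,f_K:\mathbb R^n\to\mathbb R$, $K\ge2$, be differentiable and possibly nonconvex. The problem is

$$\min_{x\in\mathbb R^n}F(x):=\frac1K\sum_{j=1}^Kf_j(x).\tag{1.1}$$

In learning applications, $f_j$ is the loss on the $j$th sample. A common way of training is to arrange the samples in some order $\omega$ and sweep through them repeatedly.

**Algorithm 1.1 (IGA).** *Fix a permutation $\omega$ of $\{1,\dots,K\}$ and a point $x^0$. Set $x^{i+1}=T(x^i,\eta_i)$, where $T(x,\eta):=z^{K+1}$ and*

$$z^1=x,\qquad z^{t+1}=z^t-\eta\nabla f_{\omega(t)}(z^t),\quad t=1,\dots,K.$$

We assume that, on a closed convex set $D\ni x^0$, possibly all of $\mathbb R^n$,

$$\|\nabla f_j(x)-\nabla f_j(y)\|\le L\|x-y\|,\qquad\|\nabla f_j(x)-\nabla F(x)\|\le\sigma,\qquad j=1,\dots,K.\tag{1.2}$$

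We write $h=\eta L$. With $z^{i,t}$ denoting the minor iterates of pass $i$, we measure accuracy by the square root of

$$\Gamma_I:=\frac1{IK}\sum_{i=0}^{I-1}\sum_{t=1}^K\|\nabla F(z^{i,t})\|^2 .$$

Solodov [16] showed that the stepsizes need not vanish. If they converge to a sufficiently small $\eta>0$, a bounded trajectory has an accumulation point whose gradient is $O(\eta)$. He argued that such approximate solutions suffice for neural network training, where $K$ is large. His estimate, however, deteriorates with $K$. In the form given later in [10, 11], it is $O(\sigma hK)$ for $h=O(1/K)$. It is therefore useful only for stepsizes that tend to zero as the training set grows.

Independent sampling has no such defect: it achieves accuracy $O(\sigma\sqrt h)$ for all $K$ and $n$ [4]. If a new random order is drawn for each pass, the accuracy is $O(\sigma h\sqrt K)$ for $h=O(1/K)$ [10, 11], and for convex problems this stepsize restriction has recently been relaxed [1, 8]. These arguments use fresh randomness in every pass. In Algorithm 1.1, every pass after the first starts from a point that depends on the entire order.

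For a single random order, quadratic problems are treated in [2, 14]. The closest nonconvex results known to us are those of Lu, Meng and De Sa [9] and of Koloskova et al. [7]. The former use a covering argument to obtain accuracy $\sigma h\sqrt{nK}$, up to logarithms. The latter allow larger stepsizes and bound the error by gradient deviations summed over windows of about $1/h$ steps. Applying a covering argument to each window gives $\sigma\sqrt{nh}$, again up to logarithms. This is $\sqrt n$ times the bound for independent sampling.

Two questions remain. What accuracy does one random order provide, as a function of $h$, $K$ and $n$? Is there a price for reusing the order when $K$ is arbitrarily large? Both are answered by the quantity

$$\mathcal E(B):=\min\{1,hK\}\,\min\big\{1,\ \sqrt h+\sqrt{B/K}+hn\big\}.\tag{1.3}$$

The first factor is the bound valid for every order. The second is the gain from shuffling.

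In Section 2 we prove the upper bound $C\sigma\mathcal E(B)$ with probability $1-\delta$. Here $B=n\log R+\log(1/\delta)$, and $R\sigma/L$ bounds the distance of the iterates from $x^0$. For tolerances $\sigma\ge\varepsilon\ge C\sigma\sqrt{B/K}$, this replaces the complexity $n\varepsilon^{-4}$ of the covering argument by $\varepsilon^{-4}+n\varepsilon^{-3}$, plus one pass. The main idea is to cover whole trajectories instead of points. A trajectory can correlate with the order only to the extent that it moves, and it moves slowly where the gradient is small. As a side result, we show that rounding or reshuffling removes the term $hn$. In Section 3 we prove that (1.3) is sharp for Algorithm 1.1 when $n\ge4$.

Our notation is as follows. Norms are Euclidean. The letters $c,C$ denote positive absolute constants that may change from line to line. A set is $r$-separated if its points are at mutual distance at least $r$. By comparing volumes, a ball of radius $\rho$ in $\mathbb R^n$ contains at most $(1+2\rho/r)^n$ points of such a set. We put $\Delta=F(x^0)-\inf_DF$.

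We shall use two known facts. The first follows from the usual quadratic upper bound. If $\nabla F$ is $1$-Lipschitz on $D$, $0<\tau\le1$, and both $y$ and $y'=y-\tau(\nabla F(y)+e)$ lie in $D$, then

$$F(y')\le F(y)-\frac\tau2\|\nabla F(y)\|^2+\frac\tau2\|e\|^2.\tag{1.4}$$

**Lemma 1.1 ([13, Theorem 3.5]).** *If $X_1,\dots,X_w$ are independent mean-zero random vectors with $\|X_t\|\le\rho$, then*

$$\mathbb P\Big(\max_{k\le w}\Big\|\sum_{t\le k}X_t\Big\|\ge u\Big)\le2e^{-u^2/(2w\rho^2)}.$$

## 2. Convergence analysis

Throughout this section $\omega$ is uniformly distributed. In the proofs we replace $f_j(x)$ by $(L/\sigma^2)f_j(x^0+\sigma x/L)$. Then $L=\sigma=1$, $x^0=0$, and the stepsize is $h$. The deviations $\xi_j:=\nabla f_j-\nabla F$ sum to zero, have norm at most $1$, and are $2$-Lipschitz on $D$.

Fix disjoint intervals $I_1,\dots,I_N\subset\{1,\dots,K\}$, called windows, each of length at most $w$. We first transfer Lemma 1.1 to permutations. The argument is a variant of Hoeffding's comparison [6] that allows the summands to depend on the window.

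**Lemma 2.1.** *Let fixed vectors $\zeta_{b,j}$ satisfy $\|\zeta_{b,j}\|\le\rho$ and $\sum_{j=1}^K\zeta_{b,j}=0$ for each $b$. Let $M_b$ be the maximum of $\|\sum_{t\in J}\zeta_{b,\omega(t)}\|$ over the initial segments $J$ of $I_b$. Then, for $H\ge0$,*

$$\mathbb P\Big(\sum_bM_b^2>24w\rho^2(N+H)\Big)\le e^{-H}.$$

**Proof:** Define $\tilde M_b$ in the same way, using independent uniform indices $j_1,\dots,j_K$ in place of $\omega(1),\dots,\omega(K)$. By Lemma 1.1,

$$\mathbb Ee^{\tilde M_b^2/(6w\rho^2)}\le1+\int_1^\infty2v^{-3}\,dv=2.$$

Independence gives $\mathbb E\exp(\sum_b\tilde M_b^2/(6w\rho^2))\le2^N$.

We now couple the two models. Independently of $\omega$, draw $K$ independent uniform indices, and partition the positions $1,\dots,K$ into classes according to equality of these indices. Choose a uniform representative in each class. Let $u_t$ represent the class of $t$, and set $j_t=\omega(u_t)$. Given the partition, the classes receive a uniform tuple of distinct indices. Hence the $j_t$ are independent and uniform.

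By symmetry, $\mathbb P(u_t=t)$ is the expected number of classes divided by $K$, namely $p=1-(1-1/K)^K$. The other values of $u_t$ are equally likely. Since $\sum_j\zeta_{b,j}=0$,

$$\mathbb E[\zeta_{b,j_t}\mid\omega]=q\,\zeta_{b,\omega(t)},\qquad q=p-\frac{1-p}{K-1}=1-\Big(1-\frac1K\Big)^{K-1}\ge\frac12 .$$

The exponential above is a convex function of the summands. Jensen's inequality therefore gives $\mathbb E\exp(\sum_bM_b^2/(24w\rho^2))\le2^N$. Markov's inequality completes the proof. □

For $y\in D$, let $Z_b(y)$ be the maximum of $\|\sum_{t\in J}\xi_{\omega(t)}(y)\|$ over the initial segments $J$ of $I_b$. Covering each window separately would bound $\sum_bZ_b(y_b)^2$ by about $wnN$. In the next estimate, the dimension multiplies the length of the path $(y_b)$ instead of the number of windows. The proof combines chaining [3] with a charge for each switch, as in the tracking of experts [5].

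**Proposition 2.1.** *In the above normalization, with probability at least $1-\delta$, all sequences $y=(y_1,\dots,y_N)\in D^N$ simultaneously satisfy*

$$\sum_{b=1}^NZ_b(y_b)^2\le Cw\Big(N+nV(y)+n\log(2+\|y_1\|)+\log\frac1\delta\Big),\tag{2.1}$$

*where $V(y):=\sum_{b<N}\|y_{b+1}-y_b\|$.*

**Proof:** For $k\ge0$, let $r_k=2^{-k}$ and let $\mathcal N_k$ be a maximal $r_k$-separated subset of $D$. Assign to $u\in\mathcal N_k^N$ the cost

$$H_k(u):=N+5n\big(k+\log(2+\|u_1\|)+V(u)/r_k\big).$$

We claim that

$$\sum_{u\in\mathcal N_k^N}e^{-H_k(u)}\le1.\tag{2.2}$$

Given $u_b$, the sum of $e^{-5n\|u_{b+1}-u_b\|/r_k}$ over $u_{b+1}$ is at most $1+\sum_{l\ge1}(2l+3)^ne^{-5nl}\le2$. For the first point, split into the shells $2^l\le2+\|u_1\|<2^{l+1}$. The sum of $e^{-5n(k+\log(2+\|u_1\|))}$ is then at most $\sum_{l\ge1}2^{n(l+k+3)-5n(l+k)}\le1$. This proves (2.2).

Apply Lemma 2.1 to $\zeta_{b,j}=\xi_j(u_b)$ and use (2.2). Except with probability $\delta/2$, every $u\in\mathcal N_0^N$ satisfies

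$$\sum_bZ_b(u_b)^2\le24w\big(N+H_0(u)+\log(2/\delta)\big).\tag{2.3}$$

For $k\ge1$, consider pairs $u\in\mathcal N_k^N$, $u'\in\mathcal N_{k-1}^N$ with $\max_b\|u_b-u_b'\|\le6r_k$. Apply Lemma 2.1 to $\zeta_{b,j}=\xi_j(u_b)-\xi_j(u_b')$, with $\rho=12r_k$. Except with probability $2^{-k-1}\delta$, every such pair satisfies

$$\sum_bM_b^2\le Cwr_k^2\big(N+H_k(u)+H_{k-1}(u')+\log(2^{k+1}/\delta)\big).\tag{2.4}$$

Assume from now on that (2.3) and all the inequalities (2.4) hold.

Given $y$, we construct $u^k\in\mathcal N_k^N$. Let $u_1^k$ be a net point nearest to $y_1$. Keep $u_{b+1}^k=u_b^k$ if $\|y_{b+1}-u_b^k\|\le2r_k$. Otherwise reset $u_{b+1}^k$ to a net point nearest to $y_{b+1}$. Then $\|u_b^k-y_b\|\le2r_k$ for all $b$.

If $b<b'$ are consecutive resets, counting $b=1$ as a reset, then $\|y_{b'}-y_b\|>r_k$. Hence

$$\|u_{b'}^k-u_b^k\|\le\|y_{b'}-y_b\|+2r_k\le3\|y_{b'}-y_b\|,$$

and so $V(u^k)\le3V(y)$.

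Now write $\xi_j(y_b)=\xi_j(u_b^0)+\sum_{k\ge1}(\xi_j(u_b^k)-\xi_j(u_b^{k-1}))$. Minkowski's inequality, (2.3) and (2.4) give

$$\Big(\sum_bZ_b(y_b)^2\Big)^{1/2}\le C\sqrt w\sum_{k\ge0}r_k\Big(N+nk+n\log(2+\|y_1\|)+\frac{nV(y)}{r_k}+\log\frac1\delta\Big)^{1/2}.$$

Since $\sum_kr_k\sqrt{k+1}$ and $\sum_k\sqrt{r_k}$ converge, (2.1) follows. □

We next obtain a descent inequality for one pass. It holds for all starting points at once, so it can be applied to every pass without any further union bound.

**Theorem 2.1.** *Assume (1.2), and let $h=\eta L\le1/20$ and $\delta\in(0,1)$. With probability at least $1-\delta$, the following holds for every $x\in D$ and every $\eta'\in[\eta/2,\eta]$. If the pass defining $T(x,\eta')$ stays in $D$, then*

$$F(T(x,\eta'))\le F(x)-\frac{\eta'}{64}\sum_{t=1}^K\|\nabla F(z^t)\|^2+C\eta K\sigma^2\mathcal E(B_x)^2,\tag{2.5}$$

*where $B_x=n\log(2+L\|x-x^0\|/\sigma)+\log(1/\delta)$.*

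**Proof:** Normalize as above and put $h'=\eta'L$. Consider a window $I_b$ of length $\ell$ with $\tau_b:=h'\ell\le1/5$. Let $y_b$ and $y_{b+1}$ be the iterates before and after it. Set

$$g_b=\|\nabla F(y_b)\|,\qquad Y_b=\frac1\ell\Big\|\sum_{t\in I_b}\xi_{\omega(t)}(y_b)\Big\|+h'Z_b(y_b).$$

Let $d$ be the largest distance from $y_b$ of an iterate in this window, including $y_{b+1}$. Comparing each component gradient with its value at $y_b$ gives $d\le\tau_bg_b+h'Z_b(y_b)+\tau_bd$. Thus

$$\|y_{b+1}-y_b\|\le d\le2\tau_bg_b+2Y_b\le g_b+2Y_b.\tag{2.6}$$

The same comparison gives $y_{b+1}=y_b-\tau_b(\nabla F(y_b)+e)$, where $\|e\|$ is at most $d$ plus the first term of $Y_b$. Since $d\le2\tau_bg_b+2h'Z_b(y_b)$, we have $\|e\|\le2\tau_bg_b+2Y_b$. By (1.4),

$$F(y_{b+1})\le F(y_b)-\tau_bg_b^2/4+4\tau_bY_b^2 .$$

Also $\|\nabla F(z^t)\|^2\le(g_b+d)^2\le8(g_b^2+Y_b^2)$ for $t\in I_b$. Therefore

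$$F(y_{b+1})-F(y_b)+\frac{h'}{64}\sum_{t\in I_b}\|\nabla F(z^t)\|^2\le-\frac{\tau_b}8g_b^2+5\tau_bY_b^2.\tag{2.7}$$

Suppose first that $hK\le1/5$, and take the whole pass as one window. The deviations sum to zero, so $Y_1=h'Z_1(x)$. By (2.1) and the trivial bound $Z_1\le K$,

$$Y_1^2\le C(hK)^2\min\{1,B_x/K\}.$$

Now (2.7) gives (2.5).

Suppose next that $hK>1/5$. Partition the pass into windows with lengths between $\ell_0=\lfloor1/(10h)\rfloor$ and $2\ell_0$. Then

$$N\le20hK,\qquad w\le1/(5h),\qquad\tau_b\in[1/40,1/5],\qquad Y_b\le21hZ_b(y_b).$$

Apply (2.1) to the points $y_b$, and bound their path length by (2.6). Using Young's inequality, we get

$$\begin{aligned}\sum_bY_b^2&\le Ch(N+B_x)+Chn\sum_b(g_b+2Y_b)\\&\le Ch(N+B_x)+Ch^2n^2N+\frac1{640}\sum_bg_b^2+\frac12\sum_bY_b^2 .\end{aligned}$$

Hence the sum of the right-hand sides of (2.7) is at most

$$\sum_b\Big(Y_b^2-\frac{g_b^2}{320}\Big)\le ChK\Big(h+\frac{B_x}K+h^2n^2\Big).$$

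It is also at most $ChK$, because $Y_b\le2$. These two bounds prove (2.5). □

The main convergence result follows.

**Theorem 2.2.** *Assume (1.2), $\Delta<\infty$ and $h=\eta L\le1/20$. Let $R\ge2$, $\delta\in(0,1)$ and $B=n\log R+\log(1/\delta)$. With probability at least $1-\delta$, every run of IGA with $\eta_i\in[\eta/2,\eta]$, with all iterates in $D$, and with $\|x^i-x^0\|\le R\sigma/L$ for $i<I$, satisfies*

$$\Gamma_I\le\frac{128\Delta}{\eta KI}+C\sigma^2\mathcal E(B)^2.\tag{2.8}$$

*The event does not depend on $I$.*

*In particular, let $\varepsilon\le\sigma$ and $K\ge CB\sigma^2/\varepsilon^2$, and take*

$$\eta=\frac cL\min\Big\{\frac{\varepsilon^2}{\sigma^2},\frac{\varepsilon}{n\sigma}\Big\}.$$

*Then such a run has $\Gamma_I\le\varepsilon^2$ whenever*

$$IK\ge CL\Delta\Big(\frac{\sigma^2}{\varepsilon^4}+\frac{n\sigma}{\varepsilon^3}\Big).$$

**Proof:** Sum (2.5) over the passes, using $B_{x^i}\le2B$. For the second assertion, the conditions on $\eta$ and $K$ make each of $\sqrt h$, $\sqrt{B/K}$ and $hn$ at most a small multiple of $\varepsilon/\sigma$. □

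**Remark 2.1.** Over a finite horizon, the bound on $\|x^i-x^0\|$ is automatic. In normalized units, (1.4) gives, for each step of size $h'$,

$$F(z^{t+1})\le F(z^t)-\frac{h'}2\|\nabla F(z^t)\|^2+\frac{h'}2.\tag{2.9}$$

Let $S\le hKI$ be the sum of all the stepsizes. By (2.9) and the Cauchy–Schwarz inequality, the trajectory has length at most $S+\sqrt{S(2\Delta+S)}\le2S+\Delta$. Thus, in the original units, one may always take $R=2+2hKI+L\Delta/\sigma^2$.

**Remark 2.2.** Fix $R$ and $\delta$, and let $K\ge Cn$. Choose $\varepsilon$ to be a sufficiently large multiple of $\sigma\sqrt{n/K}$, the usual scale of the uniform sampling error. Theorem 2.2 then requires

$$O\Big(1+\frac{L\Delta}{\varepsilon^2\min\{n,\sqrt{K/n}\}}\Big)$$

passes. The standard bound for gradient descent is $O(L\Delta/\varepsilon^2)$ passes. The covering estimates quoted in Section 1 give no improvement on it at this tolerance.

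We close this section with the side result on rounding and reshuffling.

**Theorem 2.3.** *Assume (1.2), with $D$ contained in the ball of radius $R\sigma/L$ about $x^0$, $R\ge2$. Let $\eta_i=\eta$ and $h\le1/20$, and suppose all iterates lie in $D$.*

*(a) Let $\mathcal N\ni x^0$ be a maximal $\eta\sigma$-separated subset of $D$. Modify IGA by taking $x^{i+1}$ to be a point of $\mathcal N$ nearest to $T(x^i,\eta)$. With probability at least $1-\delta$, for all $I$,*

$$\Gamma_I\le\frac{4\Delta}{\eta KI}+C\sigma^2\Big(h+\frac nK\log^2\frac{RK}{h\delta}\Big).$$

*(b) If instead each pass uses an independent uniform order, without rounding, then $\mathbb E\Gamma_I$ satisfies the same bound with $\delta=h$.*

**Proof:** Normalize, and put $\Theta=\log(RK/(h\delta))$ and

$$\mu_t(x)=\frac1{K-t+1}\sum_{u\ge t}\xi_{\omega(u)}(x).$$

Apply Proposition 2.1 to each single window $\{t,\dots,K\}$, with failure probability $\delta/(2K)$. Except with probability $\delta/2$, this gives $\sum_t\sup_D\|\mu_t\|^2\le Cn\Theta^2$.

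Fix a starting point $x$, and stop the pass if it leaves $D$. The variables

$$X_t=-\langle\nabla F(z^t),\xi_{\omega(t)}(z^t)-\mu_t(z^t)\rangle$$

are martingale differences with conditional range at most $2\|\nabla F(z^t)\|$. By Hoeffding's lemma, $\exp\sum_t(X_t/4-\|\nabla F(z^t)\|^2/32)$ has expectation at most $1$. Hence, except with probability $\delta'$,

$$\sum_tX_t\le\frac18\sum_t\|\nabla F(z^t)\|^2+4\log\frac1{\delta'}.$$

The quadratic upper bound and Young's inequality give

$$F(z^{t+1})\le F(z^t)-h\big(\tfrac34-h\big)\|\nabla F(z^t)\|^2+hX_t+h\|\mu_t(z^t)\|^2+h^2 .$$

On the two events above, we therefore have

$$F(T(x,h))\le F(x)-\frac h2\sum_t\|\nabla F(z^t)\|^2+h^2K+Chn\Theta^2+4h\log\frac1{\delta'}.\tag{2.10}$$

For (a), take $\delta'=\delta/(2|\mathcal N|)$, where $|\mathcal N|\le(1+2R/h)^n$. Then (2.10) holds for all $x\in\mathcal N$ with probability at least $1-\delta$. Rounding increases $F$ by at most

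$$h\|\nabla F(z^{K+1})\|+h^2/2\le(h/4)\|\nabla F(z^K)\|^2+5h.$$

Summing over the passes proves (a).

For (b), condition on the start of a pass and take $\delta=\delta'=h$. Use (2.10) on the good event and (2.9) on its complement, then take expectations and sum. □

## 3. Sharpness of the estimate

A *cycle* for the order $\omega$ is a pass with $z^{K+1}=z^1$. It is *attracting* if $T(\cdot,\eta)$ is a strict contraction near $z^1$. Its *residual* is $(K^{-1}\sum_t\|\nabla F(z^t)\|^2)^{1/2}$. If IGA converges to a cycle, then $\sqrt{\Gamma_I}$ converges to the residual.

**Theorem 3.1.** *Let $n\ge4$, $K\ge2$, $R\ge2$, and let $L,\sigma,\eta>0$ satisfy $h=\eta L\le1/20$. There exist functions $f_j$, bounded below and satisfying (1.2) on $\mathbb R^n$, and a nonempty open set $\mathcal U$, with the following property. For at least one twelfth of all orders, IGA with constant stepsize $\eta$ and any $x^0\in\mathcal U$ stays within distance $CR\sigma/L$ of $x^0$ and converges to an attracting cycle with residual at least*

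$$c\,\sigma\,\mathcal E(n\log R).$$

The functions and the set $\mathcal U$ depend on the parameters, including $\eta$, but not on the order. The set $\mathcal U$ may be extremely small.

It suffices to treat stepsizes $h$ below an absolute constant, using functions for which both constants in (1.2) are at most an absolute constant $L_0$. Indeed, enlarge $L_0$ if necessary, apply the construction with stepsize $\eta L/L_0$, and pass to the functions $\sigma^2(LL_0)^{-1}f_j(Lx/\sigma)$. This changes (1.3) by a bounded factor. We work in this setting from now on.

Call functions $g_1,\dots,g_K$ *admissible* if their values, their gradients and the Lipschitz constants of their gradients are bounded by an absolute constant $C_0$. Write $G$ for their mean.

We first show that it is enough to find cycles, even unstable ones whose location depends on $\omega$. Stabilizing an orbit by small perturbations is an idea from the control of chaos [12]. Recording data in an auxiliary coordinate is familiar from lower bounds on generalization, such as [17].

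**Lemma 3.1.** *Let $g_j$ be admissible on $\mathbb R^{n-2}$, and let $h$ be below a suitable absolute constant. Suppose each order in a set $\Omega$ has a cycle in the ball of radius $\rho$ about the origin, with residual at least $\varepsilon$. Then there are functions $f_j$ on $\mathbb R^n$, bounded below and satisfying (1.2) with absolute constants, and a nonempty open set $\mathcal U$, with the following property. For $\omega\in\Omega$ and $x^0\in\mathcal U$, IGA stays in the ball of radius $\rho+C$ and converges to an attracting cycle with residual at least $\varepsilon$.*

**Proof:** We begin by making the cycles attracting. Let $W$ be a fixed smooth radial function, supported in the unit ball and equal to $C_0\|x\|^2$ near $0$. For each distinct point $\bar x$ of the finitely many cycles, add $\kappa^2W((x-\bar x)/\kappa)$ to all the $g_j$. Choose $\kappa\le1$ so small that the supports are disjoint. The gradients on the cycles do not change, and the family remains admissible with a larger absolute constant. Near each $\bar x$, every step now has Lipschitz constant at most $1-hC_0$.

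Next we add a switch variable $\theta$. Let $\chi$ be smooth, equal to $0$ for $\theta\le1$ and to $1$ for $\theta\ge2$. Let $\psi$ be smooth and compactly supported, with

$$\psi'(0)=\psi'(3)=0,\qquad\psi''(3)>0,\qquad\psi'<0\ \text{ on }(0,3).$$

For $u=(x,\theta)$ put

$$\hat g_j(u)=\chi(\theta)g_j(x)+(1-\chi(\theta))e^{-\|x\|^2}+\psi(\theta).$$

Multiplying $\psi$ by an absolute constant ensures that $\partial_\theta\hat g_j\le-1$ for $\theta\in[1,2]$. For small $h$, each map $u\mapsto u-h\nabla\hat g_j(u)$ is a bijection fixing $0$. It preserves the sets $\{\theta\le0\}$ and $\{\theta\ge3\}$, and it increases $\theta$ when $\theta\in(0,3)$.

Let $x_\omega$ be the first point of the cycle for $\omega$. The forward orbit of $(x_\omega,2)$ follows that cycle in $x$, while $\theta\to3$. Along the backward orbit, $\theta$ decreases and stays positive. It falls below $1$ within $1+1/h$ steps, during which $x$ moves by at most $C$. For $\theta<1$, the forward map is

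$$(x,\theta)\mapsto\big((1+2he^{-\|x\|^2})x,\ \theta-h\psi'(\theta)\big).$$

From then on, $\|x\|$ and $\theta$ decrease to zero along the backward orbit. Thus the preimage $u_\omega^m$ of $(x_\omega,2)$ under $m$ passes tends to $0$ as $m\to\infty$.

Finally we add a variable $r$ that records the order. Give the $j$th function the extra term $(r-b_j)^2/2$, and start from $r_0=1$. After $t$ steps,

$$|r_t-(1-h)^t|\le\max_j|b_j|.$$

Choose the $b_j$ so small that the values at time $K-1$ are separated from the values at all other times, uniformly over the orders. For two different orders, the difference between the values of $r_{K-1}$ is a nonzero linear form in $(b_j)$. So we may also arrange that the numbers $r_{K-1}(\omega)$ are distinct.

Choose smooth bumps $\phi_\omega$, equal to $1$ near $r_{K-1}(\omega)$, whose supports avoid the closure of the set of all other values $r_t(\omega')$. Define

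$$f_j(u,r)=\hat g_j(u)+\frac{(r-b_j)^2}2-\frac1h\sum_{\omega\in\Omega}\phi_\omega(r)\langle u_\omega^m,u\rangle e^{-\|u\|^2}.$$

For large $m$, the last term and its first two derivatives are bounded by $1$. Hence (1.2) holds with absolute constants.

Start from $(u,r)=(0,1)$ with $\omega\in\Omega$. The last term never affects $r$, and it affects $u$ only in step $K$, when it moves $u$ from $0$ to $u_\omega^m$. After $m$ further passes, $u=(x_\omega,2)$. The orbit then converges to a cycle that is attracting in each of $x$, $\theta$ and $r$, and on which $\nabla_xF=\nabla G$. By continuity and the finiteness of $\Omega$, the conclusions hold on a neighborhood $\mathcal U$ of $(0,1)$. □

The cycles will be built from random signs, with the help of an elementary estimate.

**Lemma 3.2.** *Let $s_1,\dots,s_m$ be independent uniform signs. Let $\beta_t$ be fixed numbers with $|\beta_t|\le\gamma$, where $\gamma>0$ is below a suitable absolute constant. Then*

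$$\mathbb P\Big(\max_{k\le m}\Big|\sum_{t\le k}(s_t-\beta_t)\Big|\le\frac C\gamma\Big)\ge e^{-C(1+m\gamma^2)}.$$

**Proof:** Split time into pieces of length $\ell=\lceil\gamma^{-2}\rceil$, padding the last piece. On each piece, $|\sum\beta_t|\le2\sqrt\ell$. Suppose the accumulated discrepancy has modulus at most $\sqrt\ell$ at the start of a piece. The same holds at its end if the sum of its signs falls in a specified interval of length $2\sqrt\ell$ inside $[-4\sqrt\ell,4\sqrt\ell]$.

By the central limit theorem, this has probability at least $2c_0$ for some absolute $c_0>0$. By Kolmogorov's inequality, the partial sums of these signs exceed $\sqrt{\ell/c_0}$ in modulus with probability at most $c_0$. So each piece succeeds with conditional probability at least $c_0$. There are $\lceil m/\ell\rceil$ pieces. □

In the next two constructions, $s_{a,j}$ are independent uniform signs, indexed by a label $a$ and a sample $j$. The array $(s_{a,\omega(t)})$ has the same law for every $\omega$. If a cycle exists with probability $p$ for the identity order, Fubini's theorem therefore gives one fixed array that works for at least a fraction $p$ of all orders. We consequently consider only the identity order.

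**Proposition 3.1.** *Let $n\ge4$, $R\ge2$, $B=n\log R$, and let $h$ be below a suitable absolute constant. There is an admissible family on $\mathbb R^{n-2}$ for which at least one twelfth of the orders have a cycle in the ball of radius $R+1$ with residual at least*

$$c\min\{1,hK\}\min\{1,\sqrt h+\sqrt{B/K}\}.$$

**Proof:** Let $\mathcal A$ be a maximal $1$-separated subset of the ball of radius $R$ in $\mathbb R^{n-3}$. Then $|\mathcal A|\ge R^{n-3}\ge e^{B/4}$. Let $\phi$ be a smooth radial bump of radius $1/3$, equal to $1$ near $0$. For $|y|\le2$ put

$$g_j(p,y)=\sum_{a\in\mathcal A}\phi(p-a)\big(y^2/2+s_{a,j}y\big),$$

and cut off smoothly for larger $|y|$. This family is admissible.

Each label $a$ gives a cycle on which $p=a$ and $y_t\in[-1,1]$ is the periodic solution of $y_{t+1}=(1-h)y_t-hs_{a,t}$. On this cycle, $\partial_yG$ equals $y_t$ plus a constant. Put $\hat s_{a,k}=K^{-1}\sum_ts_{a,t}e^{-2\pi\mathrm ikt/K}$. By Parseval's identity, the squared residual is at least

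$$Q_a:=\sum_{k=1}^{K-1}\frac{h^2|\hat s_{a,k}|^2}{(h+2\pi k/K)^2}.\tag{3.1}$$

Fix one label. We have $\mathbb E|\hat s_{a,k}|^2=1/K$. Keeping the terms with $k\le\max\{1,hK\}$ gives $\mathbb EQ_a\ge c\min\{h,h^2K\}$. Since $Q_a$ is a nonnegative quadratic form in independent signs, $\mathbb EQ_a^2\le3(\mathbb EQ_a)^2$. The Paley–Zygmund inequality shows that $Q_a\ge\mathbb EQ_a/2$ with probability at least $1/12$. The residual is then at least

$$c\min\{1,hK\}\big(\sqrt h+K^{-1/2}\big).\tag{3.2}$$

This proves the claim if $\min\{B,K\}$ is bounded by an absolute constant.

Otherwise put $\gamma=c_1\min\{1,\sqrt{B/K}\}$, with $c_1$ small, and $\beta_t=\gamma\cos(2\pi t/K)$. Each label satisfies the event of Lemma 3.2, for $m=K$, with probability at least $e^{-B/8}$. So with probability at least $1/2$, some label $a$ does. Summation by parts gives

$$|\hat s_{a,1}-\gamma/2|\le C/(\gamma K)\le\gamma/4,$$

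because $\gamma^2K=c_1^2\min\{B,K\}$ is large. The first term of (3.1) now gives a residual of at least $c\min\{1,hK\}\gamma$. Take the better of this bound and (3.2). □

It remains to produce the term $hn$, which does not decay with $K$. We use a horseshoe-type construction [15]. The iterate leaves a saddle in one of exponentially many directions. In the chosen direction, the next stretch of data happens to be biased. It pushes the iterate uphill to the stable manifold of the saddle, and the process repeats.

**Proposition 3.2.** *There is an absolute constant $C_1$ with the following property. If $h$ is below a suitable absolute constant and the positive integer $d$ satisfies*

$$C_1\big(\sqrt h+\sqrt{d/K}\big)\le hd\le1,\tag{3.3}$$

*then there is an admissible family on $\mathbb R^{2d}$ for which at least half of the orders have a cycle in the ball of radius $2$ with residual at least $chd$.*

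**Proof:** Put $\gamma=c_1hd$ and $m=\lfloor1/(h\gamma)\rfloor$. We shall choose a large integer $\Lambda$, then a small $c_1$, and then a large $C_1$. By (3.3), the last choice makes $d$, $\gamma^2/h$, $K/m$ and $\gamma\sqrt{K/d}$ as large as needed.

*The functions.* Choose a set $\mathcal A$ of $\lceil e^{d/10}\rceil$ unit vectors in $\mathbb R^d$ with $|\langle a,a'\rangle|\le1/2$ for $a\ne a'$. A greedy choice works, since each vector excludes a fraction at most $2e^{-d/8}$ of the sphere. Define

$$\Pi_a=\{(\lambda a,\mu a):\lambda,\mu\in\mathbb R\},\qquad S_a=\{(\lambda a,\mu a):\lambda,\mu\ge0,\ \tfrac14\le\lambda+\mu\le1\}.$$

For $a\ne a'$,

$$\operatorname{dist}(S_a,\Pi_{a'})\ge\frac{\sqrt3}2\cdot\frac1{4\sqrt2}>\frac17.\tag{3.4}$$

Let $v_a=(-a,a)$ and $U_a(z)=\langle v_a,z\rangle\,\phi(\operatorname{dist}^2(z,S_a))$. Here $\phi$ is smooth, equal to $1$ on $[0,50^{-2}]$ and to $0$ on $[25^{-2},\infty)$. Since $S_a$ is convex, its squared distance function has a $2$-Lipschitz gradient. So the fields $V_a=\nabla U_a$ are bounded and Lipschitz with absolute constants. Their supports are disjoint by (3.4).

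For $z=(p,q)\in\mathbb R^d\times\mathbb R^d$ put

$$g_j(z)=\frac\gamma2\big(\|q\|^2-\|p\|^2\big)-\sum_{a\in\mathcal A}s_{a,j}U_a(z),$$

with the quadratic term cut off smoothly outside the ball of radius $3$. This family is admissible. Inside that ball, IGA reads

$$p_{t+1}=(1+h\gamma)p_t+he_t',\qquad q_{t+1}=(1-h\gamma)q_t+he_t'',\tag{3.5}$$

where $e_t=(e_t',e_t'')$ equals $e_t(z):=\sum_as_{a,t}V_a(z_t)$.

For any $K$-periodic forcing $e$, the unique periodic solution $\mathcal Ge$ of (3.5) is

$$p_t=-h\sum_{u\ge t}(1+h\gamma)^{t-u-1}e_u',\qquad q_t=h\sum_{u<t}(1-h\gamma)^{t-u-1}e_u''.\tag{3.6}$$

Since $3/4\le mh\gamma\le1$ and $h\gamma$ is small, the weights in (3.6) decay over $m$ steps by a factor between $1/3$ and $4/7$.

*The labels.* Partition $\{1,\dots,K\}$ into blocks with lengths between $(2\Lambda+1)m$ and $2(2\Lambda+1)m$. In each block, call the steps numbered $\Lambda m+1,\dots,(\Lambda+1)m$ *active*. Set $\beta_t=\gamma$ on active steps and $\beta_t=0$ elsewhere.

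A label $a$ is *good* for a block if the partial sums of $s_{a,t}-\beta_t$ over that block are bounded by $C/\gamma$, as in Lemma 3.2. Since $m\gamma^2\le c_1d$, this has probability at least $e^{-d/20}$ when $c_1$ is small and $d$ is large. Thus a given block has no good label with probability at most $\exp(-e^{d/20})$. By Markov's and Hoeffding's inequalities, with probability at least $1/2$, at least half of the blocks have a good label and

$$\max_a\Big|\frac1K\sum_js_{a,j}\Big|\le\sqrt{d/K}.\tag{3.7}$$

Fix such signs. Let $a(t)$ be a chosen good label for the block containing $t$. If there is none, put $a(t)=0$, with $v_0=0$, $V_0=0$ and $s_{0,t}=0$. Extend all sequences periodically.

*An approximate cycle.* Let $\bar z=\mathcal G(\beta_tv_{a(t)})$. By (3.6), the block containing $t$ contributes $(\lambda_ta(t),\mu_ta(t))$ to $\bar z_t$, where $\lambda_t,\mu_t\ge0$ and $\lambda_t+\mu_t\le1$. If $t$ is active, then also $\lambda_t+\mu_t\ge mh\gamma/3\ge1/4$. All other blocks together contribute at most $C(4/7)^\Lambda$. Choose $\Lambda$ so that this is at most $1/100$.

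*An exact cycle.* Put $C_2=2+\sup_{a,z}\|V_a(z)\|$. Let $\mathcal K$ be the set of $K$-periodic sequences satisfying

$$\|z_t-\bar z_t\|\le1/100,\qquad\|z_{t+1}-z_t\|\le C_2h\qquad\text{for all }t.$$

This set is compact and convex, and it contains $\bar z$.

Let $z\in\mathcal K$. Then $z_t$ is within $1/50$ of $(\lambda_ta(t),\mu_ta(t))$. By (3.4), $V_a(z_t)=0$ for $a\ne a(t)$. On active steps, $V_{a(t)}(z_t)=v_{a(t)}$. Consequently,

$$e_t(z)-\beta_tv_{a(t)}=(s_{a(t),t}-\beta_t)V_{a(t)}(z_t).\tag{3.8}$$

Over one block, the total variation of $V_{a(t)}(z_t)$ is at most $C\Lambda mh\le C/\gamma$. By summation by parts, the sum of (3.8) over any subinterval of a block therefore has norm at most $C/\gamma^2$.

Sum by parts again in (3.6), one block at a time. The weights are monotone and decay geometrically from block to block, so

$$\max_t\|(\mathcal Ge(z))_t-\bar z_t\|\le Ch/\gamma^2\le1/100.$$

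By (3.5), the increments of $\mathcal Ge(z)$ are at most $C_2h$. Thus the continuous map $z\mapsto\mathcal Ge(z)$ sends $\mathcal K$ into itself. Brouwer's theorem gives a fixed point, which is a cycle of IGA in the ball of radius $2$.

*The residual.* On an active step with $a(t)\ne0$, we have $\|z_t\|\ge1/(4\sqrt2)-1/50>1/7$. By (3.7),

$$\|\nabla G(z_t)\|\ge\gamma\|z_t\|-C\sqrt{d/K}\ge\gamma/10.$$

Such steps form a fraction at least $1/(4(2\Lambda+1))$ of the pass. This proves the proposition. □

**Proof of Theorem 3.1:** Let $d=\min\{\lfloor(n-2)/2\rfloor,\lfloor1/h\rfloor\}$. Then $hd$ is comparable to $\min\{1,hn\}$.

If (3.3) fails, then $\min\{1,hn\}\le C\min\{1,\sqrt h+\sqrt{n/K}\}$. In that case Proposition 3.1 already gives cycles with residual at least $c\,\mathcal E(n\log R)$.

If (3.3) holds, regard the family of Proposition 3.2 as a family on $\mathbb R^{n-2}$ that ignores the unused coordinates. The better of the two propositions then gives the same bound.

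In either case, apply Lemma 3.1 and rescale. □

## 4. Concluding remarks

Under (1.2), for $h\le1/20$ and $n\ge4$, we have determined up to absolute constants the worst-case long-run accuracy of bounded trajectories of IGA with one random order. The result separates three regimes.

- If $n\ge K$, a single shuffle gives no worst-case gain over an arbitrary order.
- If $K$ is large and $h\le n^{-2}$, the accuracy is of order $\sigma\sqrt h$, as for independent sampling.
- If $K$ is large and $n^{-2}\le h\le n^{-1}$, the accuracy is of order $\sigma hn$. The linear dependence on the stepsize found in [16] reappears, with the number of variables in place of the number of samples.

The examples in the last regime rely on very fine information carried from one pass to the next. Theorem 2.3 shows that this is unavoidable, since rounding once per pass removes the effect.

Our estimates concern the average over the minor iterates, and do not bound the last iterate. They also use a uniform bound on the gradient deviations. We do not know the sharp accuracy when only their variance is bounded.
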